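# On Kinetic Optimal Probability Paths with Arbitrary Sources: A Threshold at $n=d^{3/2}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow Matching can start from any source distribution, and heavy-tailed or learned sources are increasingly used in place of Gaussian noise. For a Gaussian source and $n$ data points in $\mathbb R^d$, Shaul et al. (2023) proved that the data separation function is within $3n/\sqrt d$ of $1$ in $L^1$. They deduced that the Conditional Optimal Transport (Cond-OT) path is asymptotically kinetic optimal. We determine how far this result extends when the source is arbitrary and may be tailored to the dataset. (i) For every isotropic source, the bound holds with $14\,n^{1/3}/\sqrt d$. (ii) The exponent $1/3$ is optimal, and Cond-OT is asymptotically kinetic optimal, uniformly over such sources and over datasets, if and only if $n/d^{3/2}\to0$. (iii) For sources with $k$ bounded moments the optimal exponent is $1/(k+1)$. The same exponent governs Student-$t$ noise with $k$ degrees of freedom. (iv) For whitened data with $n\ll d^{3/2}$, no normalized source and no schedule bring the kinetic energy below $2-o(1)$. For $n\gg d^{3/2}$, we construct datasets and sources whose optimal kinetic energy tends to $0$.

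## 1. Introduction

Flow-based generative models are commonly trained to follow a prescribed interpolation between a source distribution $p$ and a data distribution $q$ (Lipman et al., 2023; Liu et al., 2023; Albergo & Vanden-Eijnden, 2023). The standard interpolation is affine:

$$X_t=a_tX+m_tZ,\qquad X\sim q,\quad Z\sim p\quad\text{independent}.\tag{1}$$

It leaves two design choices, the schedule $(a_t,m_t)$ and the source $p$.

Shaul et al. (2023) studied the first choice for a Gaussian source, ranking schedules by their Kinetic Energy (KE). They showed that the KE depends on the data only through a scalar *data separation function* $\lambda$, and that every normalized dataset of $n$ points in $\mathbb R^d$ satisfies

$$\int_0^\infty(1-\lambda(s))\,ds\le\frac{3n}{\sqrt d}.\tag{2}$$

When the right side is small, little can be gained over the linear Cond-OT schedule. The source is then the remaining choice, and recent work proposes to make it heavy-tailed (Pandey et al., 2025) or to learn it from the data (Chemseddine et al., 2025).

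We ask for the best possible form of (2) when the source is free. For a Gaussian source, the optimality of Cond-OT has a simple explanation. Under every coupling a Gaussian is nearly uncorrelated with a small dataset, so no path of any kind can have low energy. This explanation fails for a source adapted to the data, which may be at Wasserstein distance zero from it. The best general estimate we know, a consequence of the width inequality of Pathak & Zhivotovskiy (2026), replaces the right side of (2) by $2\sqrt{n/d}$. It says nothing once $n\ge d$.

Our main observation is that a path sweeps through all signal amplitudes while the source stays fixed. To be mistaken for a data point, the noise must be large in the direction of that point and must also match its current amplitude. The second requirement costs one extra power of the amplitude. As a result, the worst case of the integral in (2) over isotropic sources has order

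$$\min\Big\{1,\ \frac{n^{1/3}}{\sqrt d}\Big\},$$

and so does the worst excess energy of Cond-OT over the best schedule. In particular, for whitened data with $n\ll d^{3/2}$, learning the source cannot lower the KE by a constant. Beyond $d^{3/2}$ points, there are datasets for which a suitable source removes almost all of it.

## 2. Preliminaries

A distribution on $\mathbb R^d$ is *normalized* if it has mean zero and expected squared norm $d$. It is *isotropic* if it has mean zero and covariance $I$. An *$n$-point dataset* is the uniform distribution on a list $x_1,\dots,x_n$, with repetitions allowed. Throughout, $p$ and $q$ are normalized, and $X\sim q$ and $Z\sim p$ are independent. The law $p$ may depend on $q$ in any way.

We write $\operatorname{mmse}(X\mid Y)=\mathbb E\|X-\mathbb E[X\mid Y]\|^2$ and

$$M(s)=\operatorname{mmse}(X\mid sX+Z).$$

The function $M$ is measurable, since it is an infimum of continuous functions of $s$, one for each bounded continuous estimator. Revealing extra information can only decrease an MMSE. For centered independent $X,Z$ with $\mathbb E\|X\|^2=\sigma_X^2$ and $\mathbb E\|Z\|^2=\sigma_Z^2$, estimating $X$ by the best multiple of $sX+Z$ gives

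$$M(s)\le\frac{\sigma_X^2\sigma_Z^2}{\sigma_Z^2+s^2\sigma_X^2},\qquad\int_0^\infty M(s)\,ds\le\frac\pi2\,\sigma_X\sigma_Z.\tag{3}$$

## 3. Optimal probability paths with a general source

**Affine paths.** A *schedule* is a pair of nonnegative functions $(a_t,m_t)$, continuous on $[0,1]$ and smooth on $(0,1)$, with $a_0=m_1=0$ and $a_1=m_0=1$. Flow Matching regresses the marginal vector field

$$u_t(x)=\mathbb E[\dot a_tX+\dot m_tZ\mid X_t=x].$$

As in Shaul et al. (2023), the KE of the path is the energy of this field:

$$\mathcal E(a_t,m_t)=\frac1d\int_0^1\mathbb E\|u_t(X_t)\|^2\,dt.$$

Let $\mathcal E^*$ be its infimum over all schedules. Let $\mathcal E_{\rm OT}$ be its value for the Cond-OT schedule $(t,1-t)$, and $\mathcal E_{\cos}$ its value for the cosine schedule $(\sin\frac{\pi t}2,\cos\frac{\pi t}2)$. For scale, moving each source sample straight to an independent data point costs $\mathbb E\|X-Z\|^2/d=2$.

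**The data separation function.** The definition of $\lambda$ makes sense for any source:

$$\lambda(s)=\frac1d\,\mathbb E\big\|\mathbb E[X\mid sX+Z]\big\|^2=1-\frac{M(s)}d.$$

We call

$$D=\int_0^\infty(1-\lambda(s))\,ds$$

the *separation deficit*. By (3), $0\le D\le\pi/2$.

**Kinetic optimal energy.** The next lemma turns estimates on $\lambda$ into estimates on energies. Its proof, in Appendix A.1, uses the polar coordinates of Shaul et al. (2023).

**Lemma 3.1.** *For all normalized $p$ and $q$,*

$$\mathcal E_{\rm OT}=2-D,\qquad\mathcal E_{\cos}=\frac\pi2\Big(\frac\pi2-D\Big),$$

*and*

$$\frac1{23}\int_0^\infty(1-\lambda(s))^2\,ds\ \le\ \mathcal E_{\rm OT}-\mathcal E^*\ \le\ D.\tag{4}$$

## 4. Kinetic optimal paths in high dimensions

**Main results.** We measure the tails of the source by

$$\Psi(\tau)=\sup_{\|w\|=1}\mathbb E\big[\langle Z,w\rangle^2\,\mathbf 1\{|\langle Z,w\rangle|>\tau\}\big].$$

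Every isotropic source has $\Psi\le1$.

**Theorem 4.1.** *Let $p$ be isotropic and let $q$ be a normalized $n$-point dataset. If $\tau\ge1$ and $n\Psi(\tau)\le\tau^3$, then $D\le14\tau/\sqrt d$. In particular, with no further assumption on $p$,*

$$\int_0^\infty(1-\lambda(s))\,ds\le\frac{14\,n^{1/3}}{\sqrt d}.$$

For a Gaussian source one may take $\tau=O(\sqrt{\log 2n})$. That case also follows from the I-MMSE identity (Guo et al., 2005), and we do not claim it as new. Under moment assumptions alone the dependence on $n$ is polynomial, and Theorem 4.1 gives the right power.

For real $k\ge2$, let $\mathcal S_k$ be the class of isotropic sources with $(\mathbb E|\langle Z,w\rangle|^k)^{1/k}\le2\sqrt k$ for all unit vectors $w$. Each class contains the standard Gaussian, and $\mathcal S_2$ consists of all isotropic sources.

**Theorem 4.2.** *For every $k\ge2$ there is $c_k>0$ with the following property. For all $d\ge1$ and $n\ge2^{11}$, with $\rho=\min\{1,n^{1/(k+1)}/\sqrt d\}$,*

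$$c_k\,\rho\ \le\ \sup_{p,q}\,(\mathcal E_{\rm OT}-\mathcal E^*)\ \le\ \sup_{p,q}D\ \le\ 28\sqrt k\,\rho.$$

*The suprema run over $p\in\mathcal S_k$ and normalized $n$-point datasets $q$. The lower bound holds even if $p$ must have a smooth positive density and all data points must have norm at most $\sqrt{8d}$.*

> **Corollary 4.3.** *As $d\to\infty$, Cond-OT is asymptotically kinetic optimal, uniformly over isotropic sources and normalized $n$-point datasets, if and only if $n/d^{3/2}\to0$. Over $\mathcal S_k$, the exact condition is $n/d^{(k+1)/2}\to0$.*

A learned source need not be isotropic. The next theorem moves the covariance assumption to the data and describes both sides of the threshold.

**Theorem 4.4.**

*(a) Let $q$ be a normalized $n$-point dataset with covariance at most $\kappa I$. For every normalized source,*

$$2-20\Big(\frac{\kappa\,n^{2/3}}d\Big)^{1/4}\le\mathcal E^*\le\mathcal E_{\rm OT}\le2.$$

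*(b) Let $d\to\infty$ and $n/d^{3/2}\to\infty$. There are isotropic $n$-point datasets, and isotropic sources with i.i.d. coordinates, such that $\mathcal E^*\le\mathcal E_{\cos}\to0$ and $\mathcal E_{\rm OT}\to2-\pi/2$.*

Thus, for $n>d$, the infimum of the KE over isotropic $n$-point datasets, normalized sources and schedules tends to $2$ when $n\ll d^{3/2}$, and to $0$ when $n\gg d^{3/2}$.

The exponent $1/(k+1)$ also occurs for a standard source that does not depend on the data.

**Theorem 4.5.** *Fix $k>2$. Let $p$ have i.i.d. Student-$t$ coordinates with $k$ degrees of freedom, scaled to unit variance. There are positive constants $c,C,n_0$, depending only on $k$, such that for $n_0\le n\le d^{1+1/k}$,*

$$c\,\frac{n^{1/(k+1)}}{\sqrt d}\le\sup_q\,(\mathcal E_{\rm OT}-\mathcal E^*)\le\sup_qD\le C\,\frac{n^{1/(k+1)}}{\sqrt d},$$

*where $q$ ranges over normalized $n$-point datasets. The upper bound holds for all $n$.*

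**Proof idea.** Complete proofs are in Appendices A.2–A.6. Here we explain the exponent in Theorem 4.1.

Two natural approaches fail already at $n=2d$. Let both $p$ and $q$ be uniform on the points $\pm\sqrt d\,e_i$. Their Wasserstein distance is zero, so a transport bound gives nothing. Also $\lambda(1)=1/2$ by symmetry, so $1-\lambda(s)$ need not be small at an individual amplitude $s$. The proof has to average over $s$.

To see what averaging gains, rescale the data and suppose they are orthonormal. Let $s$ range over $[S,2S]$. The true point $x_j$ passes the test $\langle sX+Z,x_j\rangle=s+O(1)$. A wrong point $x_j$ passes only if $\langle Z,x_j\rangle=s+O(1)$. This requires $\langle Z,x_j\rangle\gtrsim S$, which has probability $O(S^{-2})$. Even then it holds for only an $O(1/S)$ fraction of the amplitudes. On average, therefore, $O(n/S^3)$ wrong points pass, and the data are separated once $S\gg n^{1/3}$.

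For a general dataset, the direction $x_j$ need not distinguish $x_j$ from its neighbors. We test instead along the perpendicular from $x_j$ to a subspace through a few random data points. This works for all but a sparse set of pairs and gives the following dimension-free estimate.

**Lemma 4.6.** *Let $X$ be uniform on any list of $n$ points. Let $Z$ be independent of $X$, with $\mathbb E\langle Z,w\rangle^2\le1$ for all unit vectors $w$. Suppose $\tau\ge1$ and $n\Psi(\tau)\le\tau^3$. Then there is a function $R\ge0$ such that*

$$s^2M(s)\le38\tau^2+4R(s)\quad\text{for all }s>0,\qquad\int_0^\infty R(s)\frac{ds}s\le\tau^2\log3.$$

Theorem 4.1 follows quickly. Put $\sigma_X^2=\mathbb E\|X\|^2$. Use $M\le\sigma_X^2$ on $(0,S)$ and the lemma on $(S,\infty)$ to get

$$\int_0^\infty M(s)\,ds\le S\sigma_X^2+\frac{(38+4\log3)\tau^2}S.$$

Since $38+4\log3<49$, optimizing over $S$ yields

$$\int_0^\infty M(s)\,ds\le14\,\tau\,\sigma_X.\tag{5}$$

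Now take $\sigma_X^2=d$ and divide by $d$. The choice $\tau=n^{1/3}$ is always admissible, because $\Psi\le1$.

## 5. Related work

The closest work is Shaul et al. (2023), to whom the data separation function, the polar form of the KE and the bound (2) are due. Non-Gaussian sources are developed by Pandey et al. (2025) and Chemseddine et al. (2025), and their sampling theory by Zhou et al. (2026). Yu et al. (2026) show that the linear schedule minimizes the *conditional* energy in a non-Gaussian location-scale family, whereas we study the marginal energy.

The integral of $M$ also appears in Bayesian proofs of the majorizing measure theorem. Zadik (2026), for Gaussian noise, and Pathak & Zhivotovskiy (2026, Lemma 2), for general centered noise, prove that $\int_0^\infty M\le2\,\mathbb E\max_j\langle Z,x_j\rangle$. For data of norm $O(\sqrt d)$ and $p\in\mathcal S_k$, this gives $D=O_k(n^{1/k}/\sqrt d)$. Theorem 4.2 lowers the exponent to $1/(k+1)$ and shows that it cannot be lowered further.

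Three ingredients of our proofs are borrowed. Resampling from the posterior is the Nishimori identity, which Zadik (2026) also uses. The random landmarks in Appendix A.2 come from the distance oracles of Thorup & Zwick (2005). Making the noise imitate a signal is the symmetrization argument for arbitrarily varying channels (Blackwell et al., 1960; Csiszár & Narayan, 1991). Here the imitation must succeed over a whole interval of amplitudes.

## 6. Examples

This section describes the datasets and sources behind the lower bounds. Appendices A.4–A.6 verify their properties.

**Ray datasets.** These consist of $N$ patterns, each present at many contrast levels. Given unit vectors $g_1,\dots,g_N$ and $n\ge2N$, put

$$\ell=\lfloor n/(2N)\rfloor,\qquad\alpha=2\ell N/n\in[\tfrac12,1].$$

Let $U$ be uniform on $[-1,1]$. Divide this interval into $2\ell$ equal cells, and let $\hat U$ be the midpoint of the cell containing $U$. With independent $B\sim\mathrm{Bernoulli}(\alpha)$ and $K$ uniform on $\{1,\dots,N\}$, set

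$$X=\varrho B\hat Ug_K,\qquad\varrho^2=\frac d{\alpha\,\mathbb E\hat U^2}.\tag{6}$$

This is a normalized $n$-point dataset. Since $\mathbb E\hat U^2\in[\frac14,\frac13]$,

$$3d\le\alpha\varrho^2\le4d,\qquad\varrho^2\le8d.\tag{7}$$

**A source that imitates the data.** For Theorem 4.2, the source is a Gaussian plus one spike of uniform height along a random ray. When $k=2$, think of the $d$ coordinate axes as the rays. Isotropy allows a spike of height about $\sqrt d$. The Gaussian part hides the discreteness of the contrast levels once there are about $\sqrt d$ of them per ray. An observer then sees two spikes and cannot tell which one is the data point. The construction uses about $d\cdot\sqrt d$ points.

**A scale-free example.** To drive the energy to zero, the confusion must have the right strength at every amplitude. Fix $\varepsilon\in(0,\frac12)$, and let $H$ have density

$$f(y)\propto|y|^{-3}\,\mathbf 1\{1\le|y|\le1/\varepsilon\}.$$

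Now put $\ell=\lfloor\varepsilon n/(2d)\rfloor$ and $\alpha=2\ell d/n$. Divide each half of the support into $\ell$ equiprobable intervals, and let $\hat H$ be the conditional mean of $H$ on its interval. Define

$$X=\varrho B\hat He_K,\qquad Z_i=\varrho'B_iH_i+\varepsilon G_i\quad(1\le i\le d).\tag{8}$$

Here $B\sim\mathrm{Bernoulli}(\alpha)$, $B_i\sim\mathrm{Bernoulli}(\alpha/d)$, $K$ is uniform on $\{1,\dots,d\}$, the $H_i$ are copies of $H$, and the $G_i$ are standard normal, all independent. The scales are fixed by

$$\alpha\varrho^2\,\mathbb E\hat H^2=d,\qquad\alpha\varrho'^2\,\mathbb EH^2=(1-\varepsilon^2)d.$$

Then $X$ is an isotropic $n$-point dataset and $Z$ is isotropic. The exponent $3$ makes a spike about $s^2$ times as likely to come from the data as from the source, for most heights. This gives $\lambda(s)\approx s^2/(1+s^2)$, the separation function of two standard Gaussians. Unlike (6), this dataset carries its variance on a small fraction of its points.

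In all the examples, repeated points can be made distinct by an arbitrarily small perturbation followed by renormalization. The sources have densities, so $M(s)$ is continuous in the data points, and (3) allows dominated convergence.

## 7. Conclusions

The high-dimensional optimality of Cond-OT does not require Gaussian noise. It holds for every isotropic source up to $o(d^{3/2})$ data points, and in general no further. For whitened data in this range, lowering the KE of the training target takes more than a new schedule and a new normalized source. One must give up the independent coupling or the form (1).

Two questions remain open. First, our examples use data points of different norms, and the threshold for data on a sphere may be larger. Second, for a non-Gaussian source the marginal field need not be a gradient, so another field may generate the same probability path with less energy. Our bounds concern the field that Flow Matching regresses, and we do not know whether the threshold is the same for the field of least energy.

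## A. Auxiliary computations and proofs

### A.1. Kinetic energy and $\lambda$

*Proof of Lemma 3.1.* For $\theta\in[0,\pi/2]$, put

$$Y_\theta=\sin\theta\,X+\cos\theta\,Z,\qquad V_\theta=\cos\theta\,X-\sin\theta\,Z.$$

Both vectors have expected squared norm $d$, and $\mathbb E\langle Y_\theta,V_\theta\rangle=0$. Define

$$\gamma(\theta)=\frac1d\,\mathbb E\big\|\mathbb E[V_\theta\mid Y_\theta]\big\|^2\in[0,1].$$

For $\theta<\pi/2$ we have $V_\theta=(X-\sin\theta\,Y_\theta)/\cos\theta$. Hence

$$1-\gamma(\theta)=\frac{1-\lambda(\tan\theta)}{\cos^2\theta},\qquad D=\int_0^{\pi/2}(1-\gamma)\,d\theta.\tag{9}$$

Write $(a_t,m_t)=r_t(\sin\theta_t,\cos\theta_t)$. Wherever $r_t>0$, we have $u_t(X_t)=\dot r_tY_{\theta_t}+r_t\dot\theta_t\,\mathbb E[V_{\theta_t}\mid Y_{\theta_t}]$. The two terms are orthogonal in $L^2$, so

$$\frac1d\,\mathbb E\|u_t(X_t)\|^2=\dot r_t^2+r_t^2\dot\theta_t^2\,\gamma(\theta_t).\tag{10}$$

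For Cond-OT, $\dot r^2+r^2\dot\theta^2=2$ and $r^2\dot\theta=1$. For the cosine schedule, $r=1$ and $\dot\theta=\pi/2$. Together with (9), these give the two formulas in the lemma.

Next let $\varphi(\theta)=\int_0^\theta\sqrt\gamma$ and $L=\varphi(\pi/2)\le\pi/2$. We claim that

$$\mathcal E^*=2-2\cos L.\tag{11}$$

For the lower bound, suppose first that $r$ vanishes somewhere. Integrating $\dot r^2$ before its first zero and after its last zero gives $\mathcal E\ge4$. Otherwise, the planar curve $r_te^{i\varphi(\theta_t)}$ is locally Lipschitz on $(0,1)$, and its squared speed equals (10) almost everywhere. It joins $1$ to $e^{iL}$, so $\mathcal E\ge|e^{iL}-1|^2=2-2\cos L$.

For the upper bound, take a smooth function $\chi>0$ on $[0,\pi/2]$ with $L_\chi=\int\chi<\pi$. Write the chord $(1-t)+te^{iL_\chi}$ as $r_te^{i\psi_t}$, and define $\theta_t$ by $\int_0^{\theta_t}\chi=\psi_t$. This gives a schedule with $r^2\dot\psi=\sin L_\chi$. By (10), its energy is

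$$2-2\cos L_\chi+\sin L_\chi\int_0^{\pi/2}\Big(\frac\gamma\chi-\chi\Big)d\theta.$$

For $0<\varepsilon<1$, let $\chi\to\sqrt\gamma+\varepsilon$ almost everywhere, with $\varepsilon\le\chi\le1+\varepsilon$. The last integral then has a nonpositive limit. Letting $\varepsilon\to0$ proves (11).

Finally, put

$$A=\int_0^{\pi/2}(1-\sqrt\gamma)\,d\theta=\frac\pi2-L,\qquad Q=\int_0^{\pi/2}(1-\sqrt\gamma)^2\,d\theta=2A-D.$$

By (11), $\mathcal E_{\rm OT}-\mathcal E^*=2\sin A-D$. This is at most $D$, because $A\le D$. On the other hand, $A\le\pi/2$, and $A^2\le\pi Q/2$ by Cauchy–Schwarz. Therefore

$$2\sin A-D\ge Q-\frac{A^3}3\ge\Big(1-\frac{\pi^2}{12}\Big)Q.$$

Since $1-\sqrt\gamma\ge(1-\gamma)/2$, equation (9) gives $Q\ge\frac14\int_0^\infty(1-\lambda)^2ds$. As $\frac14(1-\frac{\pi^2}{12})>\frac1{23}$, this proves (4). ∎

### A.2. Data separation for an arbitrary source

*Proof of Lemma 4.6.* Write $X=x_J$, with $J$ uniform on $\{1,\dots,n\}$.

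**Step 1: landmarks.** Draw $b=\lceil\tau^2\rceil$ points independently and uniformly from the list, and let $F$ be their affine hull. Call an ordered pair $(i,j)$ *near* if

$$\|x_i-x_j\|<\max\{\operatorname{dist}(x_i,F),\operatorname{dist}(x_j,F)\},$$

and *far* otherwise. Fix $i$ and draw $j$ uniformly. If $\|x_i-x_j\|<\operatorname{dist}(x_i,F)$, then $x_j$ is strictly the closest to $x_i$ among $b+1$ i.i.d. points. This has probability at most $1/(b+1)$. We can therefore fix $F$ so that

$$\dim F\le\tau^2,\qquad\#\{\text{near pairs}\}\le2n^2/\tau^2.\tag{12}$$

Let $P$ be the orthogonal projection onto the linear subspace parallel to $F$. Fix $y_0\in F$ and put $v_j=(I-P)(x_j-y_0)$, so that $\|v_j\|=\operatorname{dist}(x_j,F)$. Define

$$w_j=\frac{v_j}{\|v_j\|},\qquad w_{ij}=\frac{x_j-x_i}{\|x_j-x_i\|},\qquad c_{ij}=\langle x_j-x_i,w_j\rangle,$$

where a quotient with zero denominator is set to zero. None of these objects depends on $s$.

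**Step 2: resampling.** Fix $s>0$ and let $Y=sx_J+Z$. Draw $J'$ from the conditional law of $J$ given $Y$, conditionally independently of $J$, and put $Z'=Y-sx_{J'}$. Given $Y$, the pairs $(J,Z)$ and $(J',Z')$ are i.i.d. They are therefore exchangeable, and in particular $J'$ is independent of $Z'$. The vector

$$\Delta=s(x_{J'}-x_J)=Z-Z'$$

satisfies

$$\mathbb E\|\Delta\|^2=2s^2M(s),\qquad\mathbb E\|P\Delta\|^2=2\operatorname{mmse}(PZ\mid Y)\le2\tau^2.\tag{13}$$

We split $\mathbb E\|\Delta\|^2$ according to whether $(J,J')$ is near or far.

**Step 3: near pairs.** We have $\|\Delta\|=\langle Z,w_{JJ'}\rangle+\langle Z',w_{J'J}\rangle$. Nearness is symmetric, so exchangeability gives

$$\begin{aligned}
\mathbb E\big[\|\Delta\|^2;\text{near}\big]&\le4\,\mathbb E\big[\langle Z,w_{JJ'}\rangle^2;\text{near}\big]\\
&\le4\tau^2+4\,\mathbb E\sum_{j:\,(J,j)\text{ near}}\langle Z,w_{Jj}\rangle^2\,\mathbf 1\{|\langle Z,w_{Jj}\rangle|>\tau\}.
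\end{aligned}$$

The index $J$ is independent of $Z$, and by (12) the sum has at most $2n/\tau^2$ terms on average. Hence

$$\mathbb E\big[\|\Delta\|^2;\text{near}\big]\le4\tau^2+\frac{8n\Psi(\tau)}{\tau^2}\le12\tau^2.\tag{14}$$

**Step 4: far pairs.** Since $(I-P)\Delta=s(v_{J'}-v_J)$,

$$\|\Delta\|^2=\|P\Delta\|^2+s\langle\Delta,v_{J'}-v_J\rangle.$$

If $(J,J')$ is far, then $s\|v_J\|$ and $s\|v_{J'}\|$ are at most $\|\Delta\|$. So is $\|P\Delta\|$. On this event it follows that

$$\|\Delta\|\le\|P\Delta\|+|\langle\Delta,w_J\rangle|+|\langle\Delta,w_{J'}\rangle|.\tag{15}$$

The last two terms have the same law, by exchangeability. Put $\zeta_j=\langle Z,w_j\rangle$ and $\xi=\langle Z',w_{J'}\rangle$. Then

$$\langle\Delta,w_{J'}\rangle=\zeta_{J'}-\xi=s\,c_{JJ'},$$

and $\mathbb E\xi^2\le1$ because $J'$ is independent of $Z'$. Define

$$R(s)=\mathbb E\sum_{j=1}^n\zeta_j^2\,\mathbf 1\Big\{|\zeta_j|>\tau,\ \ |s\,c_{Jj}-\zeta_j|<\frac{|\zeta_j|}{2\tau}\Big\}.$$

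If $|\zeta_{J'}|$ exceeds both $\tau$ and $2\tau|\xi|$, then the indicator with $j=J'$ equals one. Consequently

$$\mathbb E\zeta_{J'}^2\le\tau^2+4\tau^2\,\mathbb E\xi^2+R(s)\le5\tau^2+R(s).$$

By (13), (15) and the triangle inequality in $L^2$,

$$\mathbb E\big[\|\Delta\|^2;\text{far}\big]\le\Big(\sqrt2\,\tau+2+2\sqrt{5\tau^2+R(s)}\Big)^2\le64\tau^2+8R(s).$$

Adding (14) and using (13) gives $s^2M(s)\le38\tau^2+4R(s)$.

**Step 5: averaging over amplitudes.** The only random variables in $R(s)$ are $J$ and $Z$, whose joint law does not depend on $s$. Fix their values and an index $j$. The set of $s>0$ for which the $j$-th indicator equals one is either empty or an interval whose endpoints have ratio $(1+\frac1{2\tau})/(1-\frac1{2\tau})$. By convexity, $\log\frac{1+x}{1-x}\le2x\log3$ for $0\le x\le\frac12$. The interval therefore has $ds/s$-measure at most $(\log3)/\tau$. Tonelli's theorem now gives

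$$\int_0^\infty R(s)\frac{ds}s\le\frac{\log3}\tau\sum_{j=1}^n\mathbb E\big[\zeta_j^2;|\zeta_j|>\tau\big]\le\frac{\log3}\tau\,n\Psi(\tau)\le\tau^2\log3.\qquad∎$$

### A.3. Consequences of the upper bound

*Proof of the upper bounds in Theorem 4.2.* For $p\in\mathcal S_k$ we have $\Psi(\tau)\le(2\sqrt k)^k\tau^{2-k}$. Thus $\tau=2\sqrt k\,n^{1/(k+1)}$ satisfies $n\Psi(\tau)\le\tau^3$. Apply Theorem 4.1, the bound $D\le\pi/2$, and (4). ∎

*Proof of Theorem 4.4(a).* Fix $\mu>0$. Let $P$ project onto the eigenspaces of $\operatorname{Cov}(Z)$ with eigenvalues larger than $\mu$, and let $P^\perp=I-P$. The rank of $P$ is at most $d/\mu$, so $\mathbb E\|PX\|^2\le\kappa d/\mu$. Estimating the two components separately gives

$$M(s)\le\operatorname{mmse}(PX\mid sPX+PZ)+\operatorname{mmse}(P^\perp X\mid sP^\perp X+P^\perp Z).$$

Integrate the first term using (3). For the second, apply (5) with $\tau=n^{1/3}$ to the data $P^\perp X$ and the noise $P^\perp Z/\sqrt\mu$, and rescale $s$. We obtain

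$$D\le\frac\pi2\sqrt{\frac\kappa\mu}+14\sqrt\mu\,\frac{n^{1/3}}{\sqrt d}.$$

The minimum over $\mu$ is $2\sqrt{7\pi}\,(\kappa n^{2/3}/d)^{1/4}$, and $2\sqrt{7\pi}<10$. Lemma 3.1 gives $2-2D\le\mathcal E^*\le\mathcal E_{\rm OT}\le2$. ∎

### A.4. Optimality of the exponents

We first show that a Gaussian component in the source hides a fine discretization of the data.

**Lemma A.1.** *Let $Z=Z_0+\sigma G$, where $G$ is standard Gaussian and $(X,\tilde X)$, $Z_0$ and $G$ are independent. Suppose $\|X\|,\|\tilde X\|\le\beta$ and $\|X-\tilde X\|\le\delta$. Then $\tilde M(s)=\operatorname{mmse}(\tilde X\mid s\tilde X+Z)$ satisfies*

$$\tilde M(s)\le M(s)+4\beta\delta+\frac{2\beta^2s\delta}\sigma.$$

*Proof.* Let $T(y)=\mathbb E[X\mid sX+Z=y]$, chosen so that $\|T\|\le\beta$. Given $(X,\tilde X,Z_0)$, the laws of $sX+Z$ and $s\tilde X+Z$ are within total variation $s\delta/(2\sigma)$, by Pinsker's inequality. The loss $\|X-T(\cdot)\|^2$ takes values in $[0,4\beta^2]$. Hence

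$$\mathbb E\|X-T(s\tilde X+Z)\|^2\le M(s)+2\beta^2s\delta/\sigma.$$

Replacing $X$ by $\tilde X$ on the left changes the loss by at most $4\beta\delta$. ∎

*Proof of the lower bound in Theorem 4.2.* Put

$$d_0=\min\big\{d,\lfloor(n/2^{11})^{2/(k+1)}\rfloor\big\},\qquad N=\lceil d_0^{k/2}\rceil.$$

Then $n/(2N)\ge512\sqrt{d_0}$, so $\ell=\lfloor n/(2N)\rfloor\ge256\sqrt{d_0}$.

We use the following result of Bennett et al. (1975): for $2\le k<\infty$, an $N\times d_0$ matrix of independent random signs has expected $\ell_2\to\ell_k$ operator norm at most $C_k\max\{N^{1/k},\sqrt{d_0}\}$, where $C_k\ge1$ depends only on $k$. Take a realization satisfying this bound and normalize its rows. We obtain unit vectors $g_1,\dots,g_N\in\mathbb R^{d_0}\subseteq\mathbb R^d$ with

$$\Big(\frac1N\sum_{i=1}^N|\langle g_i,w\rangle|^k\Big)^{1/k}\le\frac{C_k}{\sqrt{d_0}}\qquad\text{whenever }\|w\|=1.$$

Let $X$ be the ray dataset (6) on these vectors. Put $h=\sqrt{d_0}/(2C_k)$ and $W=hU'g_{K'}$, where $(U',K')$ is an independent copy of $(U,K)$. For each unit vector $w$, the $L^k$ norm of $\langle W,w\rangle$ is at most $\frac12$. In particular, $\operatorname{Cov}(W)\preceq\frac14I$.

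Let $Z$ be the sum of $W$ and an independent centered Gaussian with covariance $I-\operatorname{Cov}(W)$. Then $Z$ is isotropic and has a smooth positive density. Its marginals have $L^k$ norm at most $\frac12+\sqrt k$, so its law lies in $\mathcal S_k$.

Let $\tilde X=\varrho BUg_K$ be the data before discretization, and suppose that $s\varrho\in[h/2,h]$. The event

$$\Omega=\{B=1,\ h|U'|\le s\varrho\}$$

has probability at least $\alpha/2$. Reveal to the estimator the indicator of $\Omega$ and the Gaussian part of $Z$. Conditionally on $\Omega$, the vectors $s\tilde X$ and $W$ are i.i.d. and centered. The best estimate of $s\tilde X$ from their sum is then half the sum, and its error is $\frac12\mathbb E[\|s\tilde X\|^2\mid\Omega]$. By (7),

$$\tilde M(s)\ge\frac\alpha2\cdot\frac12\cdot\frac{\varrho^2}3\ge\frac d4.$$

Apply Lemma A.1 with $\beta=\varrho$, $\delta=\varrho/(2\ell)$ and $\sigma=\frac12$. The error term is

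$$\frac{2\varrho^2(1+s\varrho)}\ell\le\frac{32\,d\sqrt{d_0}}\ell\le\frac d8.$$

Thus $1-\lambda(s)\ge\frac18$ on an interval of length $h/(2\varrho)\ge\sqrt{d_0/d}/(12C_k)$. Since $d_0\ge\min\{d,\frac12(n/2^{11})^{2/(k+1)}\}$, inequality (4) gives $\mathcal E_{\rm OT}-\mathcal E^*\ge c_k\rho$. ∎

Corollary 4.3 follows, because $\rho\to0$ exactly when $n/d^{(k+1)/2}\to0$.

### A.5. Vanishing kinetic energy above the threshold

*Proof of Theorem 4.4(b).* Use the construction (8). Fix $\varepsilon$ and $s>0$, and let $d\to\infty$. Then $\alpha\le\varepsilon$ and $\alpha\to\varepsilon$. The density $f$ is bounded below on its support, so $|\hat H-H|=O_\varepsilon(1/\ell)$.

Put $\tilde X=\varrho BHe_K$. Both $X$ and $\tilde X$ have norm $O_\varepsilon(\sqrt d)$, and

$$\|X-\tilde X\|=O_\varepsilon(\sqrt d/\ell)=O_\varepsilon(d^{3/2}/n)\to0.$$

Lemma A.1, with $\sigma=\varepsilon$, gives $M(s)\ge\tilde M(s)-o(d)$.

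To bound $\tilde M(s)$ from below, reveal all the $G_i$ and the indicator of $\Omega=\{B+\sum_iB_i=1\}$. Put $\tilde s=s\varrho/\varrho'$. On $\Omega$, the remaining observation is $\varrho'ye_i$ for some index $i$. Here $y=\tilde sH$ if $B=1$, and $y=H_i$ if $B=0$. The joint densities of $(i,y)$ with these two alternatives are, respectively,

$$\frac\alpha d\Big(1-\frac\alpha d\Big)^d\frac{f(y/\tilde s)}{\tilde s}\qquad\text{and}\qquad(1-\alpha)\frac\alpha d\Big(1-\frac\alpha d\Big)^{d-1}f(y).$$

Wherever both are positive, $f(y/\tilde s)/\tilde s=\tilde s^2f(y)$. At such points

$$\mathbb P(B=0\mid\Omega,i,y)=\frac{1-\alpha}{1-\alpha+(1-\alpha/d)\tilde s^2}\ge\frac{1-\varepsilon}{1+\tilde s^2}.$$

Given $(\Omega,i,y)$, the vector $\tilde X$ is zero if $B=0$ and is a known vector if $B=1$. Its conditional variance is therefore $\mathbb P(B=0\mid\Omega,i,y)\cdot\mathbb E[\|\tilde X\|^2\mid\Omega,i,y]$. Taking expectations,

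$$\tilde M(s)\ge\frac{1-\varepsilon}{1+\tilde s^2}\Big(1-\frac\alpha d\Big)^d\alpha\varrho^2\,\mathbb E\big[H^2;\,f(\tilde sH)>0\big].$$

Under the law of $H$ reweighted by $H^2$, the variable $\log|H|$ is uniform on $[0,\log(1/\varepsilon)]$. The last expectation thus equals

$$\mathbb EH^2\,\Big(1-\frac{|\log\tilde s|}{\log(1/\varepsilon)}\Big)_+.$$

Moreover, $(1-\alpha/d)^d\ge1-\varepsilon$, $\alpha\varrho^2\,\mathbb EH^2\ge d$, and $\tilde s\to s_\varepsilon:=s/\sqrt{1-\varepsilon^2}$. We conclude that

$$\liminf_{d\to\infty}\,(1-\lambda(s))\ge\frac{(1-\varepsilon)^2}{1+s_\varepsilon^2}\Big(1-\frac{|\log s_\varepsilon|}{\log(1/\varepsilon)}\Big)_+.$$

The right side tends to $1/(1+s^2)$ as $\varepsilon\to0$. Two applications of Fatou's lemma give $\liminf_{\varepsilon\to0}\liminf_{d\to\infty}D\ge\pi/2$. Since $D\le\pi/2$, letting $\varepsilon$ tend to zero slowly enough with $d$ yields $D\to\pi/2$. Lemma 3.1 then gives $\mathcal E_{\cos}\to0$ and $\mathcal E_{\rm OT}\to2-\pi/2$. ∎

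### A.6. Student-$t$ sources

*Proof of Theorem 4.5.* In this proof, $c$ and $C$ depend only on $k$ and may change from line to line. The density $f$ of a coordinate is symmetric and unimodal, and it is comparable to $(1+|y|)^{-k-1}$.

**Upper bound.** Fix a unit vector $w$ and $t\ge1$, and put $\xi_i=w_iZ_i\mathbf 1\{|w_iZ_i|\le t\}$. We have $\mathbb P(|w_iZ_i|>x)\le C|w_i|^kx^{-k}$ for all $x>0$, and $\sum_i|w_i|^k\le1$. Therefore

$$\sum_i\mathbb P(|w_iZ_i|>t)\le Ct^{-k},\qquad\sum_i\mathbb E|\xi_i|^{2k}\le Ct^k.$$

The $\xi_i$ are independent and centered, so Rosenthal's (1970) inequality gives

$$\mathbb E\Big|\sum_i\xi_i\Big|^{2k}\le C\Big[\Big(\sum_i\mathbb E\xi_i^2\Big)^k+\sum_i\mathbb E|\xi_i|^{2k}\Big]\le Ct^k.$$

By a union bound and Markov's inequality, $\mathbb P(|\langle Z,w\rangle|>t)\le Ct^{-k}$. Since $k>2$, integrating this tail gives $\Psi(\tau)\le C\tau^{2-k}$ for $\tau\ge1$. Apply Theorem 4.1 with $\tau=Cn^{1/(k+1)}$, and then (4).

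**Lower bound.** Take the ray dataset (6) with $N=\lfloor n^{k/(k+1)}\rfloor\le d$ and $g_i=e_i$. For large $n$ we have $\ell\ge n^{1/(k+1)}/4$. Suppose that $h=s\varrho$ lies in $[1,\ell]$. Let $f_h$ be the density of $h\hat U+Z_1$, and put $\Lambda=f_h/f$.

The density $f_h$ is an average of $2\ell$ translates of $f$ with spacing $h/\ell\le1$. Comparing the sum with an integral gives $f_h\le C/h$, so $\Lambda(y)\le Ch^k$ for $|y|\le2h$. For $|y|>2h$, each translate is at most $f(y/2)\le Cf(y)$. Thus $\Lambda\le\bar\Lambda:=Ch^k$ everywhere.

Let $Y=sX+Z$ and condition on $B=1$. The posterior probability that $K=i$ is

$$\pi_i=\frac{\Lambda(Y_i)}{\sum_{j\le N}\Lambda(Y_j)}.$$

The rays are orthogonal, so $\|\mathbb E[X\mid Y,B=1]\|^2\le\varrho^2\sum_i\pi_i^2$. Given $K$, the $N-1$ variables $\Lambda(Y_j)$ with $j\le N$ and $j\ne K$ are independent, with mean $1$ and variance at most $\bar\Lambda$. By Chebyshev's inequality, their sum is below $(N-1)/2$ with probability at most $4\bar\Lambda/(N-1)$. Otherwise $\pi_K\le2\bar\Lambda/(N-1)$. Hence

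$$\mathbb E\Big[\sum_i\pi_i^2\,\Big|\,B=1\Big]=\mathbb E[\pi_K\mid B=1]\le\frac{6\bar\Lambda}{N-1}.$$

Revealing $B$ can only increase $\lambda$, so (7) gives

$$\lambda(s)\le\frac{\alpha\varrho^2}d\cdot\frac{6\bar\Lambda}{N-1}\le\frac{Ch^k}{N-1}.$$

This is at most $\frac12$ for $1\le h\le cn^{1/(k+1)}$. For $n\ge n_0$, the corresponding interval of amplitudes $s=h/\varrho$ has length at least $cn^{1/(k+1)}/\sqrt d$. Inequality (4) completes the proof. ∎
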